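\documentclass[prl,aps,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}

\newcommand{\id}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\eps}{\varepsilon}
\newcommand{\hil}{\mathcal{H}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\Hint}{H_{\rm int}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{A short proof that almost all quantum states have low entropy rates
when the environment is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hutter and Wehner showed that a state of a finite-dimensional system and a
much larger environment, drawn from any unitarily invariant measure, is very
likely to have a low entropy rate under every coupling. Their proof rests on
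a concentration version of the decoupling theorem. Here we give a short,
self-contained proof in which the probabilistic work is done by Jensen's
inequality and one Gaussian integral. It also gives a stronger bound. If the
system and the environment have dimensions $d_S$ and $d_E$, then except with
probability at most $2^{d_S}e^{-d_E\eps^2/72}$ the entropy rate is below
$\eps$ times the interaction strength, for all couplings at once.
\end{abstract}
\maketitle

A quantum system $S$ decoheres by becoming correlated with its environment
$E$. The speed of this process can be measured by the \emph{entropy rate}
$d\ent(S)/dt$, where $\ent(S)=-\tr(\rho_S\log\rho_S)$ and $\log$ is to base
$2$. We evaluate the rate at $t=0$, for a joint state $\rho$ that evolves as
$e^{-iH_{SE}t}\rho\,e^{iH_{SE}t}$ under a Hamiltonian
\begin{align}\label{eq:H}
H_{SE}=c\,\id_{SE}+H_S\otimes\id_E+\id_S\otimes H_E+\Hint\ .
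\end{align}
Only the last term can change $\ent(S)$, so the rate is naturally compared
with the interaction strength $\|\Hint\|_\infty$.

Which rates occur? The largest ones are of order $\|\Hint\|_\infty\log d_S$
when $d_E\geq d_S$~\cite{bravyi}. At the other extreme are the \emph{lazy}
states, whose rate vanishes for every Hamiltonian. Rodr\'iguez-Rosario
\emph{et al.}~\cite{lazy} identified them as the states that commute with
$\rho_S\otimes\id_E$, a condition that a generic state violates. Hutter and
Wehner~\cite{HW} proved that a random state is nonetheless ``pretty lazy''
once $E$ is large: with high probability, its rate is a small fraction of
$\|\Hint\|_\infty$.

Why is this so? The argument of~\cite{HW} first shows that $\rho_S$ is nearly
fully mixed. It takes this from the decoupling theorem with exponential
tails~\cite{dupuis}, which depends on concentration of measure on the unitary
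group, and from a chain rule for the min-entropy. It then bounds
$\|\log(d_S\rho_S)\|_\infty$ by an optimization over spectra. For pure states
the first step can also be obtained from L\'evy's lemma or from a net
argument~\cite{PSW,HLW}. The average purity~\cite{lubkin} is easy to compute,
but by itself it gives no exponentially small failure probability.

\section{Result}

We show that the theorem of~\cite{HW} can be proved without any of these
tools. Throughout, the dimensions are finite, $d_S\geq2$ and $D=d_Sd_E$. The
worst entropy rate of a state $\rho$ on $\hil_S\otimes\hil_E$ is
\begin{align}
\Gamma(\rho)=\sup\ \frac{|d\ent(S)/dt|}{\|\Hint\|_\infty}\ ,
\end{align}
where the supremum runs over all Hamiltonians~\eqref{eq:H} with
$\Hint\neq0$.

\begin{theorem}
Let $\rho$ be drawn from any unitarily invariant probability measure on the
states, pure or mixed, of $\hil_S\otimes\hil_E$. Then for every $\eps>0$,
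\begin{align}\label{eq:main}
\Pr[\Gamma(\rho)\geq\eps]\leq2^{d_S}e^{-d_E\eps^2/72}\ .
\end{align}
In particular, $\Pr[\Gamma(\rho)\geq\eps]\leq\delta$ for both
\begin{align}
\eps&=2^{-\frac12(\log d_E-3\log d_S-4)},&
\delta&=2e^{-d_S^2/16},\label{eq:first}\\
\eps&=2^{-\frac13(\log d_E-\frac92\log d_S-5)},&
\delta&=2e^{-d_Sd_E^{1/3}/16}.\label{eq:second}
\end{align}
\end{theorem}

The last assertion is the main result of Hutter and
Wehner~\cite[Eqs.~(6)--(8)]{HW}, up to one apparent misprint. Their Eq.~(8)
has $-\frac12$ where~\eqref{eq:second} has $-\frac13$, although their argument
yields an $\eps$ proportional to $d_E^{-1/3}$. The appendix settles the
printed version as well. It is false for all Hamiltonians at once, but true
for each Hamiltonian fixed in advance, and we derive the latter from the same
ingredients as the theorem.

\section{Proof}

We keep the two-step plan of~\cite{HW}, but measure the distance of $\rho_S$
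from the fully mixed state in the Hilbert--Schmidt norm
$\|X\|_2=\sqrt{\tr X^\dagger X}$. This makes both steps short.

\smallskip\noindent
{\bf Random states are nearly mixed on $S$:\ }
The idea is that $\rho-\id/D$ is an average of operators $\ket u\bra v$ with
$u\perp v$, up to a factor of less than $2$. Once $u$ is fixed, such an
operator is linear in $\bra v$, and its squared norm after tracing out $E$ is
a positive quadratic form of small trace. The theorem needs only the case
$B=\id$ of the following lemma; general $B$ is used in the appendix.

\begin{lemma}\label{lem:mixed}
Let $\rho$ be as in the theorem, and let $B$ be a fixed operator on
$\hil_S\otimes\hil_E$ with $\|B\|_\infty\leq1$. Then
\begin{align}\label{eq:moment}
\E\exp\Big(\frac D8\big\|\tr_E[B(\rho-\id/D)]\big\|_2^2\Big)\leq2^{d_S}\ .
\end{align}
\end{lemma}

\begin{proof}
By unitary invariance it suffices to treat
$\rho=\sum_j\lambda_j\proj{\psi_j}$ with fixed eigenvalues $\lambda_j$ and a
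Haar-random orthonormal basis $\{\psi_j\}$. We have
\begin{align}\label{eq:pairs}
\rho-\frac{\id}{D}=\frac1D\sum_{j\neq k}\lambda_j
\big(\proj{\psi_j}-\proj{\psi_k}\big)\ .
\end{align}
Each bracket equals $\ket u\bra v+\ket v\bra u$ for
$u,v=(\psi_j\pm\psi_k)/\sqrt2$, and both $(u,v)$ and $(v,u)$ are uniformly
random orthonormal pairs. Thus $\rho-\id/D$ is a convex combination, with
fixed weights, of operators that are each distributed as
$2(1-1/D)\ket u\bra v$. The map
$X\mapsto\exp(\frac D8\|\tr_E(BX)\|_2^2)$ is convex, so the left side
of~\eqref{eq:moment} is at most
\begin{align}\label{eq:rankone}
\E\exp\Big(\frac{D-1}2\big\|\tr_E(B\ket u\bra v)\big\|_2^2\Big)\ .
\end{align}

Now fix $u$, so that $v$ is a uniformly random unit vector in $u^\perp$. Write
$B\ket u=\sum_i\ket i_S\ket{b_i}_E$ and $\ket v=\sum_j\ket j_S\ket{v_j}_E$.
The matrix $\tr_E(B\ket u\bra v)$ has entries $\langle v_j|b_i\rangle$, so its
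squared norm is $\bra vA\ket v$, where $A$ is the compression of
$\id_S\otimes\sum_i\proj{b_i}$ to $u^\perp$. Since $\sum_i\|b_i\|^2\leq1$, the
eigenvalues $a_l$ of $A$ lie in $[0,1]$ and add up to at most $d_S$.

A standard complex Gaussian vector in $u^\perp$ can be written as $g=Rv$,
with $R$ independent of $v$ and $\E R^2=D-1$. In an eigenbasis of $A$, the
$|g_l|^2$ are independent exponential variables of mean one. Jensen's
inequality for $R^2$ therefore gives
\begin{align}\label{eq:gauss}
\E\,e^{\frac{D-1}2\bra vA\ket v}\leq\E\,e^{\frac12\bra gA\ket g}
=\prod_l\frac1{1-a_l/2}\leq2^{d_S},
\end{align}
because $1-a/2\geq2^{-a}$ on $[0,1]$.
\end{proof}

\smallskip\noindent
{\bf Nearly mixed states have low rates:\ }
Let $L$ equal $\log(d_S\rho_S)$ on the support of $\rho_S$ and zero on its
kernel. Differentiating $\ent(S)=\log d_S-\tr(\rho_SL)$ gives the usual
formula~\cite{lazy}
\begin{align}\label{eq:rate}
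\frac{d\ent(S)}{dt}=-\tr(\dot\rho_SL)
=i\tr\big(\rho\,[L\otimes\id_E,\Hint]\big)\ .
\end{align}
The other terms of~\eqref{eq:H} drop out because $L$ commutes with $\rho_S$
and acts only on $S$. The formula remains valid for singular $\rho_S$. Indeed,
the eigenvalues and eigenvectors of a real-analytic family of Hermitian
matrices can be chosen analytic~\cite{kato}. A nonnegative eigenvalue that
vanishes at $t=0$ is then $O(t^2)$, and contributes nothing to the derivative.

\begin{lemma}\label{lem:lazy}
Every state $\rho$ on $\hil_S\otimes\hil_E$ satisfies
\begin{align}
\Gamma(\rho)\leq3\sqrt{d_S}\,\big\|\rho_S-\id_S/d_S\big\|_2\ .
\end{align}
\end{lemma}

\begin{proof}
Applying Cauchy--Schwarz to each term of the commutator in~\eqref{eq:rate}
gives $\Gamma(\rho)\leq2\sqrt{\tr(\rho_SL^2)}$. For $x>0$ we have
$x\ln^2x\leq(x-1)^2$, which is $|s|\leq|\sinh s|$ with $x=e^{2s}$. Take
$x=d_Sp_i$, where $p_i$ are the eigenvalues of $\rho_S$, and sum:
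\begin{align}
\tr(\rho_SL^2)\leq\sum_i\frac{(d_Sp_i-1)^2}{d_S\ln^22}
=\frac{d_S}{\ln^22}\Big\|\rho_S-\frac{\id_S}{d_S}\Big\|_2^2\ .
\end{align}
Finally, $2/\ln2<3$.
\end{proof}

The theorem now follows. By Lemma~\ref{lem:lazy}, $\Gamma(\rho)\geq\eps$
implies $\frac D8\|\rho_S-\id_S/d_S\|_2^2\geq d_E\eps^2/72$. Markov's
inequality and Lemma~\ref{lem:mixed} with $B=\id$ give~\eqref{eq:main}. A
probability is at most its own $d_S$-th root, so also
\begin{align}\label{eq:root}
\Pr[\Gamma(\rho)\geq\eps]\leq2\exp\Big(-\frac{d_E\eps^2}{72\,d_S}\Big)\ .
\end{align}
In~\eqref{eq:first} we have $\eps^2=16d_S^3/d_E$, and the fraction
in~\eqref{eq:root} is $2d_S^2/9\geq d_S^2/16$. In~\eqref{eq:second} we have
$\eps^2=2^{10/3}d_S^3d_E^{-2/3}$, and the fraction exceeds
$d_S^2d_E^{1/3}/8\geq d_Sd_E^{1/3}/16$. This completes the proof.\hfill$\Box$

\smallskip\noindent
{\bf Interaction strengths.}
The proof allows any decomposition~\eqref{eq:H}. Shifting $\Hint$ by a
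constant, we may therefore replace $\|\Hint\|_\infty$ by half the width of the
spectrum of $\Hint$, which recovers the refinement noted in~\cite{HW}.

\section{Discussion}

We have derived the theorem of Hutter and Wehner from one convex
decomposition, one Gaussian integral and the Cauchy--Schwarz inequality. The
decomposition~\eqref{eq:pairs} handles pure and mixed states together, and it
removes the need to estimate a mean and its fluctuations separately.
Lemma~\ref{lem:lazy} weights each eigenvalue of $L^2$ by its probability, so
it needs no lower bound on the spectrum of $\rho_S$. The resulting estimate is
also stronger. For instance, \eqref{eq:main} gives
\begin{align}
\Pr\big[\Gamma(\rho)\geq10\sqrt{d_S/d_E}\,\big]\leq2^{-d_S}\ .
\end{align}
Low rates are thus typical as soon as $d_E\gg d_S$, whereas~\eqref{eq:first}
requires $d_E\gg d_S^3$.

The individual devices have precedents. Bounding the rate by a second moment
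of $\log\rho_S$ goes back to Bravyi~\cite{bravyi}. It appears in the appendix
of~\cite{HW}, where it serves to bound the rate of an arbitrary state, and as
an uncertainty relation in~\cite{shrimali}. The inequality
$x\ln^2x\leq(x-1)^2$ is the classical comparison of the geometric and
logarithmic means. Passing from a uniform to a Gaussian vector by Jensen's
inequality, as in~\eqref{eq:gauss}, is a standard step~\cite{bennett,tropp}.
The rotation of the pair $\psi_j,\psi_k$ adapts the familiar symmetrization
that turns a centered Gaussian quadratic form into a bilinear one
(see, e.g.,~\cite{arcones}). Our contribution is to apply this symmetrization
to the eigenbasis of $\rho$, and to combine it with Lemma~\ref{lem:lazy} so
that no general concentration theorem is needed.

\section{Appendix}

Nothing here is used in the proof of the theorem. We examine the second pair
of parameters exactly as it is printed in~\cite[Eq.~(8)]{HW}, namely
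\begin{align}\label{eq:printed}
\eps=2^{5/2}d_S^{9/4}d_E^{-1/2}\ ,\qquad\delta=2e^{-d_Sd_E^{1/3}/16}\ .
\end{align}

\begin{proposition}
Let $\eps$ and $\delta$ be given by~\eqref{eq:printed}.

(i) For $\rho$ as in the theorem and each fixed Hamiltonian with
$\Hint\neq0$,
\begin{align}
\Pr\big[\,|d\ent(S)/dt|\geq\eps\|\Hint\|_\infty\big]\leq\delta\ .
\end{align}

(ii) For Haar-random pure states with $d_S=2$ and all sufficiently large
$d_E$, we have $\Pr[\Gamma(\rho)\geq\eps]>\delta$.
\end{proposition}

\noindent
{\bf A Hamiltonian fixed in advance.}
\begin{proof}[Proof of (i)]
Normalize $\|\Hint\|_\infty=1$ and put $n=d_E^{1/3}$. If $n\leq7d_S^{5/2}$,
the fraction in~\eqref{eq:root} is $\frac49d_S^{7/2}\geq d_Sn/16$, and we are
done. So let $n>7d_S^{5/2}$, and set
\begin{align}
X=\rho_S-\id_S/d_S\ ,\quad Y=\tr_E[\Hint(\rho-\id/D)]\ .
\end{align}
Apply Lemma~\ref{lem:mixed} with $B=\id$ and with $B=\Hint$. Since
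$n>16\ln2$, each of the events $\|X\|_2\geq1/n$ and $\|Y\|_2\geq1/n$ has
probability at most
\begin{align}
2^{d_S}e^{-d_Sn/8}\leq e^{-d_Sn/16}=\delta/2\ .
\end{align}
Suppose that neither occurs. Then every eigenvalue $x$ of $d_S\rho_S$ is at
least $1-d_S/n\geq\frac12$, and so $|\log x|\leq2|x-1|$. Hence
$\|L\|_2\leq2d_S\|X\|_2$. A commutator is traceless, so we may replace $\rho$
by $\rho-\id/D$ in~\eqref{eq:rate}. This gives
\begin{align*}
\Big|\frac{d\ent(S)}{dt}\Big|\leq2|\tr(LY)|
\leq4d_S\|X\|_2\|Y\|_2\leq\frac{4d_S}{d_E^{2/3}}<\eps\ .
\end{align*}
\end{proof}

\noindent
{\bf A Hamiltonian adapted to the state.}
\begin{proof}[Proof of (ii)]
Write the state in its Schmidt basis as
$\sqrt{(1+r)/2}\,\ket{00}+\sqrt{(1-r)/2}\,\ket{11}$ with $r\geq0$. The
interaction $\Hint=i(\ket{00}\bra{11}-\ket{11}\bra{00})$ has norm one, and
for $r\leq\frac12$ it shows that
\begin{align}
\Gamma(\rho)\geq\sqrt{1-r^2}\,\log\frac{1+r}{1-r}\geq r\ .
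\end{align}
Since $\|\rho_S-\id_S/2\|_2^2=r^2/2$, Lemma~\ref{lem:mixed} gives
$\Pr[r>\frac12]\to0$ as $d_E\to\infty$.

On the other hand, $r$ is at least the absolute difference of the two diagonal
entries of $\rho_S$ in a fixed basis. That difference is distributed as
$(\xi-\eta)/(\xi+\eta)$, where $\xi$ and $\eta$ are independent sums of $d_E$
independent exponential variables of mean one. Multiplied by $\sqrt{2d_E}$, it
converges in law to a standard normal variable. As $\eps\sqrt{d_E}$ is
constant, $\Pr[\eps\leq r\leq\frac12]$ stays bounded away from zero for large
$d_E$, while $\delta\to0$.
\end{proof}

\end{document}
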